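# A Sharp Characterization of the M/M/k Queue With Long Deterministic Setup Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** When idle servers are switched off, jobs wait for them to restart. We study this wait in the M/M/k queue with service rate $\mu$, load $\rho<1$, offered load $R=k\rho$, and a Deterministic setup time $\beta$. Williams, Wang and Harchol-Balter determined its mean queue length up to a constant factor, assuming $R\ge100$ and $\mu\beta\ge100$.

We remove both assumptions and, for long setups, the constant factor. First, we prove an explicit upper bound for all parameters, which is at most $0.61$ times theirs wherever theirs applies. Second, we show that the stationary queue length is within Wasserstein distance $O(\sqrt{\mu\beta R})$ of the ordinary M/M/k queue length plus an explicit independent variable. This gives the mean wait with relative error $O((\mu\beta\min\{1,R\})^{-1/2})$, uniformly in $k$ and $\rho$.

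We deduce the limiting waiting-time distribution for many servers and long setups, at loads up to the Halfin–Whitt regime. We also obtain the order of the mean wait for all parameters.

## 1. Introduction

### 1.1. What Does a Setup Time Cost?

A server that has been switched off needs time to become useful again. In computing systems this time is often nearly constant, and hundreds of times longer than a job. An operator who switches off idle servers therefore needs to know how much delay the restarts will cause. The basic model for this question is the M/M/k/Setup-Deterministic queue.

### 1.2. Prior Art and Its Limitations

*State of the art.* The strongest results we know of are those of Williams, Wang and Harchol-Balter (2025), cited below as WWH. For $R\ge100$ and $\mu\beta\ge100$, their upper and lower bounds show that the mean queue length has order $\mu\beta\sqrt R+1/(1-\rho)$. They also propose a heuristic approximation whose setup term is $\frac12\sqrt{\pi/2}\,\mu\beta\sqrt R$.

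*What was left open.* The setup term in their upper bound is more than six times this prediction, so the bounds cannot confirm it. The bounds also exclude small systems and short setups. Finally, they concern only the mean, and WWH list the tail of the waiting time as an open problem.

### 1.3. Our Results

Our three theorems hold for every $k\ge1$, $\rho\in(0,1)$ and $\beta>0$.

- Theorem 1 is an explicit upper bound that improves each term of the main theorem of WWH.
- Theorem 2, our main result, approximates the whole distribution of the queue length. It is asymptotically exact as $\mu\beta\min\{1,R\}\to\infty$, however $k$ and $\rho$ vary.
- Theorem 3 determines the mean queue length up to absolute constants.

Corollary 1 treats many servers and long setups. In that limit the WWH approximation is exact when $k-R\gg\sqrt R$. When $k-R\sim\delta\sqrt R$ it is too small, by a factor that tends to $4/\pi$ as $\delta\downarrow0$.

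### 1.4. Challenges and Our Approach

The state of the system contains a clock for every server in setup. WWH handle this by following a renewal cycle through nested stopping times. We instead look at the stationary process through a single window of length $\beta$. We weight each state by the number of servers that are not busy, and we compute an exact distribution for the first $\beta$ time units of each excursion of the queue. The main work is to show that the rest of the excursion matters little.

### 1.5. Outline

Sections 2 and 3 give the model and related work, and Section 4 states the results. Section 5 reduces Theorems 1 and 2 to three lemmas, which Section 6 proves. Section 7 proves Theorem 3, and Section 8 concludes.

## 2. Model: The M/M/k/Setup-Deterministic Queue

*Jobs and servers.* We use the model of WWH. Jobs arrive in a Poisson process of rate $k\lambda$ and are served first-come-first-served by $k$ servers, with $\mathrm{Exp}(\mu)$ service times. At time $t$ there are $N(t)$ jobs in the system, $Z(t)$ in service, and $Q(t)=N(t)-Z(t)$ in the queue. All paths are right-continuous.

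*The setup dynamics.* Server $i$ starts its setup when $N$ rises to $i$, and becomes busy $\beta$ time units later. Whenever $N$ falls below $i$, the server is switched off and any unfinished setup is lost. As WWH observe, this means that
$$Z(t)=\min\Big\{k,\ \min_{t-\beta\le u\le t}N(u)\Big\}.\tag{1}$$
In particular, $Z$ is nondecreasing while $Q>0$.

*Notation.* Let $\rho=\lambda/\mu<1$, $R=k\rho$ and $\Delta=k-R$. We do not require $R$ to be an integer. The system has a stationary version in which $N$ has all moments (Appendix A). Symbols without a time argument denote stationary variables, and $T_Q$ is the stationary waiting time. Little's law gives $\mathbb E[Q]=\mu R\,\mathbb E[T_Q]$. The variables $N_0$ and $Q_0$ refer to the M/M/k queue without setups.

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The Wasserstein distance $W_1(X,Y)$ is the supremum of $|\mathbb E\varphi(X)-\mathbb E\varphi(Y)|$ over 1-Lipschitz $\varphi$. It equals $\mathbb EX-\mathbb EY$ when $X$ stochastically dominates $Y$.

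## 3. Related Work

*Single server setup.* Welch (1964) solved the M/G/1 queue with setup times. Its queue length splits into an ordinary part and an independent extra part, an instance of the decomposition of Fuhrmann and Cooper (1985). Theorem 2 is an approximate multiserver analogue.

*Exponential setup.* Gandhi, Harchol-Balter and Adan (2010) found an exact decomposition when only one server may be in setup at a time. Gandhi et al. (2013) and Phung-Duc (2017) gave exact methods for simultaneous Exponential setups.

*Deterministic setup.* Williams, Harchol-Balter and Wang (2022) proved the first lower bound for our model. WWH strengthened it and added the upper bound. We take from WWH formula (1), the comparison with constant-rate random walks, and the picture of a queue that builds up at a random level below $R$. Their analysis of the first "long epoch" also produces the constant $\sqrt{\pi/2}$. Le-Anh and Phung-Duc (2026) simulate Deterministic setups in a batch-service model.

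*Decomposition laws.* Weighting by unused capacity is the basis of multiserver work decomposition laws (Scully, Grosof and Harchol-Balter 2020). Hong and Scully (2024) apply such a law to general setups that cannot be canceled. Their setup term grows linearly in $k$ and in $\mu\beta R$.

## 4. Results

### 4.1. An Explicit Upper Bound

**Theorem 1 (Upper Bound for All Parameters).** *For every $k\ge1$, $\rho\in(0,1)$ and $\beta>0$,*
$$\mathbb E[Q]\le\sqrt{2\mu\beta R}+\frac{\rho}{1-\rho}+\sqrt6\,\mu\beta\sqrt R .$$

*Comparison.* The bound in Theorem 1 of WWH is at least
$$3.6\sqrt{\mu\beta R}+2.04\frac{\rho}{1-\rho}+\mu\beta\sqrt R\cdot\frac{4.05+4.5\sqrt R/\Delta}{1+L_1\sqrt R/\Delta},\qquad L_1=\tfrac23\sqrt{\pi/2}<1 .$$
The last fraction is at least $4.05$, so our bound is at most $0.61$ times theirs.

### 4.2. The Sharp Characterization

Define a random variable $L$ by
$$\Pr(L=R-z)\ \propto\ (k-z)(R-z)\frac{R^z}{z!},\qquad z\in\mathbb Z,\quad 0\le z<R .$$
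Let $U$ be uniform on $[0,1]$, and take $Q_0$, $U$ and $L$ independent. Put $m_j=\mathbb E[((R-P)^+)^j]$, where $P$ is Poisson with mean $R$.

**Theorem 2 (Decomposition of the Queue Length).** *There is an absolute constant $C$ such that, for every $k\ge1$, $\rho\in(0,1)$ and $\beta>0$,*
$$W_1\big(Q,\ Q_0+\mu\beta\,UL\big)\le C\sqrt{\mu\beta R}.$$
*In particular,*
$$\left|\,\mathbb E[Q]-\mathbb E[Q_0]-\frac{\mu\beta}{2}\cdot\frac{\Delta m_2+m_3}{\Delta m_1+m_2}\,\right|\le C\sqrt{\mu\beta R}.\tag{2}$$

*Size of the main term.* The second fraction in (2) is $\mathbb E[L]$, and
$$\mathbb E[L]\asymp\min\{R,\sqrt R\}.\tag{3}$$
Indeed, $L=R$ when $R\le1$. For $R\ge1$, each $m_j/R^{j/2}$ is positive and continuous in $R$, and it converges to the corresponding Gaussian moment as $R\to\infty$. Hence $m_j\asymp R^{j/2}$, which gives (3).

The relative error in (2) is therefore $O((\mu\beta\min\{1,R\})^{-1/2})$. We do not compute a numerical value for $C$.

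**Corollary 1 (Waiting-Time Distribution).** *Let $\kappa=\sqrt{\pi/2}$. Suppose that $R\to\infty$ and $\mu\beta\to\infty$, at any relative speed, and that $\Delta/\sqrt R\to\delta\in(0,\infty]$. Then $\sqrt R\,T_Q/\beta$ converges in distribution to the law with density*
$$f_\delta(x)=\frac{\delta\int_x^\infty e^{-y^2/2}\,dy+e^{-x^2/2}}{\delta+\kappa},\qquad x>0,$$
*and*
$$\mathbb E[T_Q]\sim\frac{\kappa\delta+2}{2(\delta+\kappa)}\cdot\frac{\beta}{\sqrt R}.$$
*For $\delta=\infty$, both formulas are read as limits.*

The proof is in Appendix B. In this regime, Approximation 1 of WWH predicts $\mathbb E[T_Q]\sim\kappa\beta/(2\sqrt R)$. The true value divided by this prediction tends to $(\delta+2/\kappa)/(\delta+\kappa)$. That ratio is $1$ at $\delta=\infty$, which covers every fixed load, and it increases to $4/\pi$ as $\delta\downarrow0$.

### 4.3. Tight Bounds Without Assumptions

**Theorem 3 (Multiplicative Tightness).** *For every $k\ge1$, $\rho\in(0,1)$ and $\beta>0$,*
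$$\mathbb E[Q]\asymp\mathbb E[Q_0]+\min\Big\{\mu\beta R,\ \sqrt{\mu\beta R}+\mu\beta\sqrt R\Big\}.$$

As a bound uniform in the parameters, the error in Theorem 2 cannot be improved to $o(\sqrt{\mu\beta R})$. To see this, take $\rho=1/2$, fix $\mu\beta$ small enough, and let $R\to\infty$. By Theorem 3 and (3), the left side of (2) is then at least a constant times $\sqrt{\mu\beta R}$.

## 5. Key Ideas and Techniques

From now on we measure time so that $\mu=1$, and we write
$$\sigma=\sqrt{\beta R},\qquad w=\min\{R,\sqrt R\},\qquad \ell_z=(R-z)^+ .$$

### 5.1. Initial Steps: Weighting by Unused Capacity

Equating the rates at which $N$ crosses a level in the two directions gives
$$R\Pr(N=n)=\mathbb E[Z;\,N=n+1].\tag{4}$$
Summing over $n$ gives $\mathbb EZ=R$. We can therefore define a probability measure $\Pr^\circ$ by
$$\mathbb E^\circ[Y]=\mathbb E[(k-Z)Y]/\Delta .$$
Let $N^\circ$ and $Q^\circ$ have the laws of $N$ and $Q$ under $\Pr^\circ$. Multiplying (4) by $x^{n+1}$ and summing gives $(k-Rx)\,\mathbb E[x^N]=\Delta\,\mathbb E^\circ[x^N]$. Hence
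$$N\overset d=\Gamma+N^\circ,\tag{5}$$
where $\Gamma$ is independent of $N^\circ$ and $\Pr(\Gamma=n)=(1-\rho)\rho^n$ for $n\ge0$. Taking means,
$$\mathbb EQ=\frac{\rho}{1-\rho}+\mathbb E^\circ Q+\mathbb E^\circ[Z-R],\qquad \mathbb E^\circ[Z-R]=-\frac{\operatorname{Var}Z}{\Delta}\le0 .\tag{6}$$

### 5.2. Key Idea: Deficits and Excursions

Call $D=(R-Z)^+$ the *deficit*. Since $k-Z=\Delta+D$ when $D>0$, we have
$$\mathbb E(Z-R)^+=\mathbb ED\le\min\{\Delta,\ \mathbb E^\circ D\}.\tag{7}$$

An *excursion* is a maximal time interval on which $Q>0$. Let $\alpha(t)$ be the age of the current excursion, and let $Z^*(t)$ be the value of $Z$ when it began. When $Q(t)=0$, put $\alpha(t)=0$ and $Z^*(t)=Z(t)$. Let $D^*=(R-Z^*)^+$. By (1), $D\le D^*$, and $Z=Z^*$ whenever $\alpha<\beta$.

With long setups, $\Pr^\circ$ turns out to be concentrated on excursions younger than $\beta$ that have a positive deficit. In these the queue is roughly the deficit times the age. The deficit is distributed approximately as $L$, and the age approximately as $\beta U$.

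### 5.3. Statement of Three Main Lemmas

**Lemma 1 (Bounds From One Window).**

*(a) $\mathbb E^\circ D\le\sqrt{6R}$, and $\mathbb E^\circ D^j\lesssim w^j$ for $1\le j\le4$. This part also holds for $\beta=0$.*

*(b) For integers $0\le z<k$,*
$$\mathbb E[Q;Z\le z]\le\min\Big\{\sigma^2\Pr(Z\le z),\ \ \beta\,\mathbb E[D;Z\le z]+\sqrt2\,\sigma\Pr(Z\le z)\Big\}.$$

*(c) $\mathbb E^\circ Q\le\min\{\sigma^2,\ \beta\sqrt{6R}+\sqrt2\,\sigma\}$ and $\mathbb E^\circ(Q-\beta D^*)^+\le\sqrt2\,\sigma$.*

**Lemma 2 (Comparison With the M/M/k).** *We have $W_1(\Gamma,Q_0)\le\sqrt{6R}$ and*
$$W_1(Q,Q_0)=\mathbb EQ-\mathbb EQ_0\lesssim\min\{\sigma^2,\ \sigma+\beta\sqrt R\}.$$

**Lemma 3 (The Weighted Queue Length).** *If $\beta\ge64$ and $\sigma\ge1$, then $W_1(Q^\circ,\beta UL)\lesssim\sigma$.*

### 5.4. Proof of Theorems 1 and 2, Assuming the Three Main Lemmas

Theorem 1 follows from (6) and Lemma 1(c).

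For Theorem 2, suppose first that $\beta<64$ or $\sigma<1$. Note that $\beta\sqrt R=\sigma\sqrt\beta$ and $\beta w=\min\{\sigma^2,\sigma\sqrt\beta\}$. Lemma 2 and (3) give
$$W_1(Q,Q_0+\beta UL)\le W_1(Q,Q_0)+\beta\,\mathbb EL\lesssim\sigma .$$

Now suppose that $\beta\ge64$ and $\sigma\ge1$. Use $N-R=Q+(Z-R)$ on both sides of (5) to get
$$W_1(Q,Q_0+\beta UL)\le\mathbb E|Z-R|+\mathbb E^\circ|Z-R|+W_1(\Gamma,Q_0)+W_1(Q^\circ,\beta UL).$$
By (6) and (7), each of the first two terms is at most $2\mathbb E^\circ D$. So Lemmas 1 and 2 bound the first three terms by a constant times $\sqrt R\le\sigma$. Lemma 3 bounds the fourth. ∎

## 6. Proof of the Three Main Lemmas

### 6.1. Construction

Let $A$ be the arrival process. Let $\Pi$ be an independent unit-rate Poisson process of points $(t,x)$ with $x\ge0$. A point $(t,x)$ causes a departure exactly when $x<Z(t-)$. We write $\mathcal F_t$ for the history up to time $t$. For real $y\ge0$, put
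$$X_y(t)=A(0,t]-\Pi\big((0,t]\times[0,y)\big).$$
This random walk has drift $R-y$ and variance $R+y$ per unit time. The increments of $N$ are at most those of $X_y$ while $Z\ge y$, and at least those of $X_y$ while $Z\le y$.

We also use the martingale
$$M(t)=A(0,t]-\#\{(u,x)\in\Pi:\ 0<u\le t,\ x<Z(u-)\wedge R\}-\int_0^tD(u)\,du .$$
Its predictable quadratic variation grows at rate at most $2R$. For $u\le t$,
$$N(t)-N(u)\le M(t)-M(u)+\int_u^tD,\tag{8}$$
with equality if $Z\le R$ on $[u,t]$.

### 6.2. Proof of Lemma 1, the Bounds From One Window

Take the stationary system and an integer $0\le z<k$. Let $\tau=\inf\{t\ge0:N(t)\le z\}$. By (1), $\{Z(\beta)\le z\}=\{\tau\le\beta\}$.

*Part (a).* Let $z<R$. The event $\{N(0)\ge z,\ \tau\le\beta\}$ has probability $\Pr(Z\le z)-\Pr(N<z)$. On this event $N(\tau)=z$, and $Z\le z$ throughout $[\tau,\beta]$. Given $\mathcal F_\tau$, the walk $X_z$ never goes below $X_z(\tau)$ after time $\tau$ with probability $1-z/R$. In that case $Z(\beta)=z$. Therefore
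$$R\Pr(Z=z)\ge\ell_z\big(\Pr(Z\le z)-\Pr(N<z)\big).$$
Summing (4) over $n<z$ gives $R\Pr(N<z)\le z\Pr(N\le z)$, that is, $\ell_z\Pr(N<z)\le z\Pr(N=z)$. Hence
$$\ell_z\Pr(Z\le z)\le R\Pr(Z=z)+R\Pr(N=z).\tag{9}$$

Multiply (9) by $\ell_z^j$, where $j\ge0$, and sum over $z<R$. We have $\sum_{Z\le z<R}\ell_z^{j+1}\ge D^{j+2}/(j+2)$ and $(R-N)^+\le D$, so
$$\mathbb ED^{j+2}\le2(j+2)R\;\mathbb E[D^j;D>0].$$
Since $k-Z=\Delta+D$ on $\{D>0\}$, the cases $j$ and $j+1$ combine to give
$$\mathbb E^\circ D^{j+2}\le2(j+3)R\;\mathbb E^\circ[D^j;D>0].$$
Thus $\mathbb E^\circ D^2\le6R$ and $\mathbb E^\circ D^4\le60R^2$. Together with $D\le R$, this proves (a). The argument does not need $\beta>0$.

*Parts (b) and (c).* On $\{\tau\le\beta\}$ we have $Z(\beta)=\min_{[\tau,\beta]}N$. Hence $Q(\beta)\le A(\tau,\beta]$, which gives the first bound in (b).

Let $V$ be the integral of $D$ over $[(\beta-\alpha(\beta))^+,\beta]$. Suppose that $\tau\le\beta$ and $Q(\beta)>0$. Let $u\in(\tau,\beta]$ be the last time at which $N$ jumps up from level $Z(\beta)$. On $[u,\beta]$ we have $Z\le N(u-)<N$, so $\alpha(\beta)\ge\beta-u$. By (8),
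$$(Q(\beta)-V)^+\le Y:=M(\beta)-\inf_{[\tau,\beta]}M .$$
This also holds when $Q(\beta)=0$.

Any right-continuous square-integrable martingale $M'$ started at $0$ satisfies
$$\mathbb E\Big(M'(\beta)-\inf_{[0,\beta]}M'\Big)^2\le\mathbb EM'(\beta)^2 .$$
Indeed, on a finite grid the reflected process obeys $Y_{i+1}=(Y_i+\xi_{i+1})^+$, where the $\xi_i$ are the martingale increments. So $\mathbb EY_{i+1}^2\le\mathbb EY_i^2+\mathbb E\xi_{i+1}^2$, and refining the grid gives the inequality.

Taking $M'(t)=M(t)-M(t\wedge\tau)$ gives $\mathbb E[Y^2;\tau\le\beta]\le2\sigma^2\Pr(\tau\le\beta)$. By Cauchy–Schwarz,
$$\mathbb E[(Q(\beta)-V)^+;\,Z(\beta)\le z]\le\sqrt2\,\sigma\Pr(Z\le z).\tag{10}$$
Because $Z$ is nondecreasing within an excursion,
$$V\,\mathbf 1\{Z(\beta)\le z\}\le\int_0^\beta D(t)\,\mathbf 1\{Z(t)\le z\}\,dt\qquad\text{and}\qquad V\le\beta D^*(\beta).$$
The first inequality and (10) complete (b). For (c), sum (b) and (10) over $z$, using $\sum_{z=0}^{k-1}\mathbf 1\{Z\le z\}=k-Z$. Then apply (a) and the second inequality. ∎

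### 6.3. Proof of Lemma 2, the Comparison With the M/M/k

*The first bound.* The variable $Q_0$ vanishes on $\{N_0<k\}$, and given $N_0\ge k$ it has the law of $\Gamma$. Hence
$$v:=W_1(\Gamma,Q_0)=\frac R\Delta-\mathbb EQ_0=\frac R\Delta\Pr(N_0<k).$$
When $\beta=0$ we have $\mathbb E^\circ Q=0$. So (6) and Lemma 1(a), both applied with $\beta=0$, give $v\le\sqrt{6R}$.

*Stochastic order.* By (4), $R\Pr(N=n)\le((n+1)\wedge k)\Pr(N=n+1)$, with equality for $N_0$. So $\Pr(N=n)/\Pr(N_0=n)$ is nondecreasing, and $N$ stochastically dominates $N_0$. Since $Q\ge(N-k)^+$, it follows that $Q$ dominates $Q_0$. Thus $W_1(Q,Q_0)=\mathbb EQ-\mathbb EQ_0=\mathbb EN-\mathbb EN_0$.

*The Poisson equation.* We compare generators, as in Stein's method (see Braverman, Dai and Feng 2016). Put $d(0)=0$ and
$$d(n+1)=\frac{\mathbb E[\mathbb EN_0-N_0;\ N_0\le n]}{R\Pr(N_0=n)} .$$
Then $R\,d(n+1)-(n\wedge k)\,d(n)=\mathbb EN_0-n$. By (4), $R\,\mathbb E\,d(N+1)=\mathbb E[Z\,d(N)]$, so
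$$\mathbb EN-\mathbb EN_0=\mathbb E[(N\wedge k-Z)\,d(N)].$$

The geometric tail of $N_0$ gives $d(n)=1+(v+n-k)/\Delta$ for $n\ge k$. For $n<k$,
$$d(n+1)=1+\frac{\mathbb E[Q_0]\Pr(N_0\le n)}{R\Pr(N_0=n)},$$
which is nondecreasing in $n$. Thus $d(n)\le1+(v+(n-k)^+)/\Delta$ for all $n$, and
$$\mathbb EQ-\mathbb EQ_0\le\mathbb E^\circ Q+(1+v/\Delta)\,\mathbb E[Q;Z<k].\tag{11}$$

*Bounding the last term.* Let $\gamma=\Pr(Z<k)$. By (5), $\Pr(N=n)\le\Delta/k$ for every $n$. If $Z<k$ and $N\ge k-1+3\sigma$, then $Q\ge3\sigma$. So Markov's inequality, Lemma 1(b) and (7) give
$$\gamma\le\Pr(N_0<k)+\frac{3\sigma\Delta}{k}+\frac{\beta\Delta+\sqrt2\,\sigma\gamma}{3\sigma}.$$
Rearranging gives $\gamma\lesssim\Delta(1+\sqrt\beta)/\sqrt R$. Also $\gamma\le\mathbb E[k-Z]=\Delta$. Hence
$$v\gamma/\Delta\lesssim1+\min\{\sqrt\beta,\sqrt R\}.$$

Insert this in (11). The second bound of Lemma 1(b), with (7) and Lemma 1(a, c), gives $\mathbb EQ-\mathbb EQ_0\lesssim\sigma+\beta\sqrt R$. If $\min\{\beta,R\}\le1$, the first bound of Lemma 1(b), with Lemma 1(c), gives $\mathbb EQ-\mathbb EQ_0\lesssim\sigma^2$. Otherwise $\sigma+\beta\sqrt R\le2\sigma^2$. ∎

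### 6.4. Proof of Lemma 3, the Weighted Queue Length

Throughout this section, $\beta\ge64$ and $\sigma\ge1$. Put $s=\max\{1,\sqrt R\}$ and $\varepsilon=s/\sigma\le1$. Note that $sw=R$ and $\beta w\varepsilon=\sigma$. For integers $0\le z<k$, define
$$p_z=\Pr(N=Z=z),\qquad p_z^\circ=\frac{k-z}{\Delta}\,p_z,\qquad H_z=\max_{[0,\beta]}X_z,\qquad \theta_z=\inf\{t:X_z(t)=-1\}.$$
For $z\le R$ we have $|H_z-\beta\ell_z|\le\sup_{t\le\beta}|X_z(t)-\ell_zt|$. For $z>R$ we have $H_z\le\max_{[0,\beta]}X_R$. Doob's inequality and $H_z\ge X_z(\beta)^+$ therefore give
$$\|H_z-\beta\ell_z\|_2\le3\sigma,\qquad \mathbb EH_z\ge\beta\ell_z .\tag{12}$$

Excursions with $Z^*=z$ begin at rate $Rp_z$. Let one begin at time $0$. Until time $\theta_z\wedge\beta$ it has $Z=z$ and $Q=1+X_z$.

#### 6.4.1. The first $\beta$ time units of an excursion

**Claim 1 (Exact Law at Small Ages).** *For $0\le z<k$ and $i\ge0$,*
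$$\Pr(Z=z,\ Q=i,\ \alpha<\beta)=p_z\Pr(H_z\ge i),\qquad R\,\mathbb E[\theta_z\wedge\beta]=\mathbb EH_z .\tag{13}$$
*Moreover, $\beta zp_z\le\Pr(Z<z)$, $\ p_z^\circ\le\sigma^{-2}$, and*
$$\sum_{z<R}p_z^\circ\,\ell_z^j\lesssim\frac{s\,w^j}{\sigma^2}\qquad(j=0,1,2).\tag{14}$$

*Proof.* The case $i=0$ is the definition of $p_z$. For $i\ge1$, the probability in (13) equals
$$p_z\int_0^\beta R\,\Pr(\theta_z>t,\ X_z(t)=i-1)\,dt .$$
Reversing the increments on $[0,t]$ turns the event into $\{X_z(t)=\max_{[0,t]}X_z=i-1\}$. In this state, and only there, the running maximum jumps to $i$ at rate $R$. So the integral is $\Pr(H_z\ge i)$. Summing the integrals over $i\ge1$ gives the second identity.

Departures from the state $N=Z=z$ occur at rate $zp_z$. Each is followed by $\beta$ time units with $Z<z$, and these intervals are disjoint. Hence $\beta zp_z\le\Pr(Z<z)$.

By (12) and (13), also $\beta\ell_zp_z\le\Pr(Z=z)$. Adding the two bounds gives $\sigma^2p_z\le\Pr(Z\le z)$, and so $\sigma^2p_z^\circ\le\Pr^\circ(Z\le z)\le1$. The sum in (14) is then at most $\sigma^{-2}\,\mathbb E^\circ[(D+1)D^j]$, and Lemma 1(a) finishes the proof. ∎

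#### 6.4.2. The rest of an excursion

Once $Z$ reaches $k$, the rest of the excursion has weight zero under $\Pr^\circ$. Until then it agrees with the excursion of the *infinite-server* system, defined by deleting $k$ from (1). Let $T_z$ be the length of the infinite-server excursion started at level $z$. Then $T_z\le\theta_z$ and $T_z\wedge\beta=\theta_z\wedge\beta$. Since $k-Z\le k-z$ during the excursion,
$$\Pr{}^\circ(Z^*=z)\le p_z^\circ(1+R\,\mathbb ET_z),\qquad \Pr{}^\circ(Z^*=z,\ \alpha\ge\beta)\le p_z^\circ R\,\mathbb E(T_z-\beta)^+ .\tag{15}$$
Claims 2 and 3 concern the infinite-server system. In their proofs we write $T=T_z$.

**Claim 2 (Remaining Length From Any State).** *For every finite stopping time $\eta\ge0$, we have $\mathbb E[(T_z-\eta)^+\mid\mathcal F_\eta]\lesssim\beta$.*

*Proof.* It suffices to show that, from any state, the excursion ends within time $4\beta$ with probability bounded below. Call the current time $0$.

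*Step 1: if $Z(0)\ge R$, then $\Pr(T\le2\beta)\ge1/2$.* By symmetry under time reversal, with probability at least $1/2$ the walk $X_R$ attains its minimum over $[0,2\beta]$ at some $t\in[\beta,2\beta]$. Suppose this happens and $T>2\beta$. Then $Z\ge R$ on $[0,2\beta]$, so $N(t)\le N(u)$ for all $u\in[t-\beta,t]$. Hence $Z(t)=N(t)$, a contradiction.

*Step 2: with probability bounded below, $T\le2\beta$ or $Z(2\beta)\ge R$.* Suppose neither holds. Then $Z$ is nondecreasing and below $R$ on $[0,2\beta]$. Also $N(0)\ge Z(\beta)=R-D(\beta)$. For $t\in[\beta,2\beta]$, equality in (8) gives
$$N(t)\ge R-D(\beta)+\beta D(\beta)+M(t)\ge R+M(t).$$
If $M\ge0$ on $[\beta,2\beta]$, this forces $Z(2\beta)\ge R$, a contradiction. So it is enough to bound below the probability that $M\ge0$ on $[\beta,2\beta]$.

Write $M(t)=(A(0,t]-Rt)-M_1(t)$. Conditionally on all arrivals, $M_1$ is a martingale with variance at most $2\sigma^2$ at time $2\beta$. By Kolmogorov's inequality, $|M_1|\le2\sigma$ on $[0,2\beta]$ with conditional probability at least $1/2$. By the same inequality, $A(0,t]-Rt\ge2\sigma$ on $[\beta,2\beta]$ with probability at least
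$$\tfrac34\Pr\big(\mathrm{Poisson}(\sigma^2)\ge\sigma^2+4\sigma\big).$$
This is bounded below for $\sigma\ge1$: directly on bounded ranges of $\sigma$, and by the central limit theorem for large $\sigma$.

Applying Step 2 and then Step 1 proves the claim. ∎

The next claim is the central estimate. Like the "wait-busy" argument of WWH, it waits for a set of servers to turn on and then uses their drift. Here the wait is only a short time $h$ beyond the first setup, and the number of servers is tuned to the deficit.

**Claim 3 (Length Beyond One Setup Time).** *For every $z$, we have $R\,\mathbb E(T_z-\beta)^+\lesssim\sigma+\ell_z\sqrt\beta$.*

*Proof.* Write $\ell=\ell_z$, $\theta=\theta_z$ and $r=\beta\ell/\sigma$. By (12) and (13),
$$R\beta\Pr(\theta>\beta)\le R\,\mathbb E[\theta\wedge\beta]\le\beta\ell+3\sigma .\tag{16}$$
If $r<1$, the result follows from (16) and Claim 2 with $\eta=\beta$. So let $r\ge1$, in which case the right side of (16) is at most $4\beta\ell$. Put
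$$h=\max\{\sqrt\beta,\ \beta/r\}\in[8,\beta],\qquad y=R+\frac{\beta\ell}{8h}.$$
Then $y-z\le\ell h/4$.

*A likely event.* Let $\mathcal E$ be the event that
$$X_z(t)\ge\ell t/2\ \text{ on }[h,\beta]\qquad\text{and}\qquad X_y(t)-X_y(\beta)\ge-\beta\ell/4\ \text{ on }[\beta,\beta+h].$$
Kolmogorov's inequality on the blocks $[2^jh,2^{j+1}h]$ shows that the first condition fails with probability at most $32R/(\ell^2h)\le32/r$. The drift of $X_y$ over time $h$ is $-\beta\ell/8$. So the second condition fails with probability at most
$$\frac{64(R+y)h}{(\beta\ell)^2}\le\frac{64(2\sigma^2+r\sigma/8)}{(r\sigma)^2}\lesssim\frac1r .$$

Both $\mathcal E$ and $\{\theta>\beta\}$ are preserved by adding points to $A$ and by deleting points from $\Pi$. The Harris–FKG inequality for Poisson processes says that two such events are nonnegatively correlated (Last and Penrose 2017, Chapter 20). With (16), this gives
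$$R\beta\Pr(\theta>\beta,\ \mathcal E^c)\lesssim\beta\ell/r=\sigma .\tag{17}$$

*Reaching $y$ busy servers.* Let $\eta$ be the minimum of $T$, $\beta+h$, and the first time that $Z\ge y$. We show that
$$\{\eta<T,\ Z(\eta)<y\}\subset\{\theta>\beta\}\cap\mathcal E^c .$$
On the left-hand event, $\eta=\beta+h<T\le\theta$ and $Z<y$ on $[0,\beta+h]$. Suppose $\mathcal E$ also held. Its first condition would give $N\ge z+\ell h/2\ge y$ on $[h,\beta]$, and $N(\beta)\ge y+\beta\ell/4$. Its second condition would then give $N\ge y$ on $[\beta,\beta+h]$. Hence $Z(\beta+h)\ge y$, a contradiction.

*Draining.* If $\eta<T$ and $Z(\eta)\ge y$, then until time $T$ the increments of $Q$ are at most those of $X_y$. So on this event $\mathbb E[T-\eta\mid\mathcal F_\eta]\le Q(\eta)/(y-R)$. In all cases $Q(\eta)\le1+X_z(\eta)$ and $\eta\le\theta\wedge2\beta$. Optional stopping and (16) give
$$\mathbb EQ(\eta)\le1+2\ell\,\mathbb E[\theta\wedge\beta]\le9\beta\ell^2/R,$$
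where we used $\beta\ell^2/R=r^2\ge1$.

*Combining.* We have $(T-\beta)^+\le h\mathbf 1\{\theta>\beta\}+(T-\eta)$. On $\{\eta<T,\ Z(\eta)<y\}$ we use Claim 2 and (17). This gives
$$R\,\mathbb E(T-\beta)^+\lesssim\ell h+\frac{\beta\ell^2}{y-R}+\sigma\lesssim\ell h+\sigma\lesssim\ell\sqrt\beta+\sigma .\qquad∎$$

#### 6.4.3. Where the weighted measure lives

We return to the $k$-server system. Let $\mathcal G=\{\alpha<\beta,\ Z<R\}$.

**Claim 4 (Little Weight Lies Outside $\mathcal G$).** *We have $\Pr^\circ(\mathcal G^c)\lesssim\varepsilon$, $\ \mathbb E^\circ[D^*;\mathcal G^c]\lesssim\varepsilon w$, and $\mathbb E^\circ[Q;\mathcal G^c]\lesssim\sigma$.*

*Proof.* Split $\mathcal G^c$ into three parts.

*(i) $Z^*<R$ and $\alpha\ge\beta$.* By (15), Claim 3 and (14), for $j=0,1$,
$$\mathbb E^\circ[(D^*)^j;\ Z^*<R,\ \alpha\ge\beta]\lesssim\sigma\sum_{z<R}p_z^\circ\,\ell_z^j\Big(1+\frac{\ell_z}{\sqrt R}\Big)\lesssim\varepsilon w^j .$$

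*(ii) $R\le Z^*<R+\sigma$.* For $z\ge R$, (16) and Claim 3 give $R\,\mathbb ET_z\lesssim\sigma$. We use this for the at most $2s$ levels with $z\le R+s$. For the at most $2\sigma$ remaining levels, we use $R\,\mathbb ET_z\le R\,\mathbb E\theta_z=R/(z-R)\le s$. Since $p_z^\circ\le\sigma^{-2}$, (15) bounds the $\Pr^\circ$-probability of this part by a constant times $s\sigma/\sigma^2=\varepsilon$.

*(iii) $Z^*\ge R+\sigma$.* Here $k-Z\le\Delta$. So the $\Pr^\circ$-probability is at most $\Pr(Z\ge R+\sigma)\le\mathbb ED/\sigma\lesssim\varepsilon$, by (7) and Lemma 1(a).

Since $D^*=0$ in parts (ii) and (iii), the first two bounds follow. By Lemma 1(c),
$$\mathbb E^\circ[Q;\mathcal G^c]\le\beta\,\mathbb E^\circ[D^*;\mathcal G^c]+\sqrt2\,\sigma\lesssim\sigma.\qquad∎$$

#### 6.4.4. The distribution of the deficit

**Claim 5 (The Deficit Is Close to $L$).** *We have*
$$\sum_{z<R}\Big(1+\frac{\ell_z}{w}\Big)\,\big|\Pr{}^\circ(Z=z,\ \mathcal G)-\Pr(L=\ell_z)\big|\lesssim\varepsilon .$$

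*Proof.* If $R\le1$, only $z=0$ occurs and the sum is $2\Pr^\circ(\mathcal G^c)$. So let $R>1$, and hence $s=w=\sqrt R$. All levels below are integers in $[0,R)$. Define
$$e_z=R\Pr(Z=z)-\ell_z\Pr(Z\le z)=z\Pr(Z=z)-\ell_z\Pr(Z<z),$$
and the decreasing weights $\omega_z=(k-z)(1+\ell_z/s)/\Delta$.

*Step 1: the $e_z$ are small.* By (9), $e_z\ge-R\Pr(N=z)$. By Claim 1,
$$e_z\le z\Pr(Z=z,\ \alpha\ge\beta)+zp_z(1+\mathbb EH_z-\beta\ell_z).$$
With (12), these give
$$|e_z|/R\le\Pr(Z=z,\ \alpha\ge\beta)+4\sigma p_z+\Pr(N=z).$$

Multiply by $\omega_z$ and sum. The first term contributes $O(\varepsilon)$ by Claim 4, and the second contributes $O(\varepsilon)$ by (14). Since $Z\le N$, the third contributes at most $\mathbb E^\circ[1+D/s;\ N<R]$. The part of this expectation on $\mathcal G^c$ is $O(\varepsilon)$ by Claim 4. On $\mathcal G\cap\{Z=z\}$, the condition $N<R$ means $Q<\ell_z$. So by (13) and (14), the part on $\mathcal G$ is at most
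$$\sum_zp_z^\circ(1+\ell_z)(1+\ell_z/s)\lesssim\varepsilon^2 .$$
We conclude that
$$\sum_z\omega_z|e_z|/R\lesssim\varepsilon .\tag{18}$$

*Step 2: solving the recursion.* Let $\psi_z=R^z/z!$ and $\psi_{-1}=0$. Put $a_z=\psi_z-\psi_{z-1}=\ell_z\psi_z/R$ and $g_z=\Pr(Z\le z)/\psi_z$. The definition of $e_z$ gives
$$\Pr(Z=z)=g_za_z+\frac{e_z}R,\qquad g_i-g_{i-1}=\frac{e_i}{R\,\psi_{i-1}}\quad(i\ge1).$$
Telescoping from $z_0=\lfloor R-s\rfloor$, we get
$$\sum_z\omega_z\,|\Pr(Z=z)-g_{z_0}a_z|\le\sum_z\omega_z\frac{|e_z|}R+\sum_{i\ge1}\frac{|e_i|}R\,K_i ,\tag{19}$$
where $K_i=\sum_z\omega_za_z/\psi_{i-1}$. This sum runs over $z<i$ if $i\le z_0$, and over $z\ge i$ if $i>z_0$. We show that $K_i\lesssim\omega_i$ in both cases.

If $i\le z_0$, the numbers $a_z/\psi_{i-1}$ for $z<i$ form a probability distribution. Under it, the event $i-z>j$ has probability $\psi_{i-1-j}/\psi_{i-1}\le(1-1/s)^j$. Since $k-i\ge s$, we also have $\omega_z\le\omega_i(1+(i-z)/s)^2$. Hence $K_i\lesssim\omega_i$.

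If $i>z_0$, then $K_i\le\omega_i\prod_{i\le z<R}(R/z)$. There are at most $2s$ factors. In each, $\ell_z\le s$ and $z\ge\max\{1,R-s\}\ge R/4$, so $R/z\le1+4/s$. Hence $K_i\le e^8\omega_i$.

*Step 3: normalizing.* Note that $\Pr(L=\ell_z)$ is proportional to $(k-z)a_z$. By (18) and (19), there is therefore a number $b\ge0$ with
$$\sum_z(1+\ell_z/s)\,\big|\Pr{}^\circ(Z=z)-b\Pr(L=\ell_z)\big|\lesssim\varepsilon .$$
By Claim 4, we may replace $\Pr^\circ(Z=z)$ with $\Pr^\circ(Z=z,\mathcal G)$. Since $\Pr^\circ(\mathcal G)=1-O(\varepsilon)$, it follows that $|b-1|\lesssim\varepsilon$. By (3), we may then replace $b$ with $1$. ∎

#### 6.4.5. Completion of the proof of Lemma 3

Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and take $U$ independent of the $H_z$. By Claims 1 and 4,
$$\mathbb E^\circ\varphi(Q)=\sum_{z<R}p_z^\circ\,\mathbb E\sum_{i=0}^{H_z}\varphi(i)+O(\sigma)=\sum_{z<R}p_z^\circ\,\mathbb E\big[(H_z+1)\,\varphi(\lfloor U(H_z+1)\rfloor)\big]+O(\sigma).$$
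We have $|\lfloor U(H_z+1)\rfloor-\beta U\ell_z|\le|H_z-\beta\ell_z|+1$. By (12) and (14), replacing the argument of $\varphi$ with $\beta U\ell_z$ changes the sum by at most a constant times
$$\sum_{z<R}p_z^\circ(\beta\ell_z+\sigma)\,\sigma\lesssim\sigma+s\le2\sigma .$$
By (13), $p_z^\circ\,\mathbb E[H_z+1]=\Pr^\circ(Z=z,\mathcal G)$. Hence
$$\mathbb E^\circ\varphi(Q)=\sum_{z<R}\Pr{}^\circ(Z=z,\ \mathcal G)\;\mathbb E\varphi(\beta U\ell_z)+O(\sigma).$$
Finally, $|\mathbb E\varphi(\beta U\ell_z)|\le\beta\ell_z$. By Claim 5, the last sum differs from $\mathbb E\varphi(\beta UL)$ by $O(\beta w\varepsilon)=O(\sigma)$. ∎

## 7. Proof of Multiplicative Tightness

We now prove Theorem 3. Lemma 2 gives the upper bound, and it also gives $\mathbb EQ\ge\mathbb EQ_0$. Since
$$\min\{\sigma^2,\ \sigma+\beta\sqrt R\}\le\min\{\sigma,\sigma^2\}+\beta w,$$
it remains to show that $\mathbb EQ\gtrsim\min\{\sigma,\sigma^2\}+\beta w$.

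### 7.1. Long Setups

Note that $\beta w/\sigma=\sqrt{\beta\min\{1,R\}}$. By Theorem 2 and (3), there is an absolute constant $K\ge1$ such that $\beta\min\{1,R\}\ge K$ implies $\mathbb EQ\gtrsim\beta w\ge\sigma$.

### 7.2. Short Setups

Suppose that $\beta\min\{1,R\}<K$. Then $\beta w\lesssim\min\{\sigma,\sigma^2\}$, so we need only show that $\mathbb EQ\gtrsim\min\{\sigma,\sigma^2\}$.

By (1), $Z\le N(0)$ on $[0,\beta]$. On $\{N(0)\le y\}$ we therefore have $Q(\beta)\ge N(\beta)-N(0)\ge X_y(\beta)$. Hence
$$\mathbb EQ\ge\Pr(N\le y)\;\mathbb E[X_y(\beta)^+].\tag{20}$$

*First case: $R\le1/4$.* Here $\sigma^2<K$, so we may assume that $\mathbb EQ\le1/4$. Then $\Pr(N=0)\ge1/2$, and (20) with $y=0$ gives $\mathbb EQ\ge\sigma^2/2$.

*Second case: $R>1/4$.* Here $\beta<4K$, so we may assume that $\mathbb EQ\le\sqrt R$. By (7) and Lemma 1(a), $\mathbb E(N-R)^+\le4\sqrt R$. So $\Pr(N\le y)\ge1/2$ for $y=R+8\sqrt R$.

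Now $X_y(\beta)$ is a difference of independent Poisson variables, the first with mean $\sigma^2$ and the second with mean at most $\sigma^2+16\sqrt K\sigma$. For $\sigma$ above a large constant, the central limit theorem gives $\mathbb E[X_y(\beta)^+]\gtrsim\sigma$. Below that constant, the event that the two variables equal $1$ and $0$ gives $\mathbb E[X_y(\beta)^+]\gtrsim\sigma^2$. ∎

## 8. Conclusion and Future Work

*Summary.* Up to a Wasserstein error of order $\sqrt{\mu\beta R}$, Deterministic setups add an independent $\mu\beta UL$ jobs to the M/M/k queue. This determines the mean wait asymptotically when $\mu\beta\min\{1,R\}\to\infty$. For all other parameters we have its order and an explicit upper bound.

*Moderate setup times.* For fixed $\mu\beta$ and $R\to\infty$, our results do not identify the leading constant. A small numerical value for $C$ would also make Theorem 2 more useful for provisioning.

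*Other policies.* Our proofs rely on formula (1). It is open whether a similar decomposition holds when servers idle before switching off, or when setup times are random.

## Appendix A. Existence of the Stationary System

Start the system empty. Given $t$, let $u$ be the supremum of the times up to $t$ at which $N<k$. Then $Z=k$ on $[u+\beta,t]$, so
$$N(t)\le k+A(u,t]-\Pi\big((u+\beta,t]\times[0,k)\big).$$
Take the supremum over $u$ and read time backward from $t$. This shows that $N(t)$ is stochastically at most $k+\mathrm{Poisson}(R\beta)+\sup X_k$, with independent summands. Since $R<k$, the last term is geometric. So every moment of $N(t)$ is bounded uniformly in $t$.

From any state with at most $n$ jobs, the system is empty $\beta+1$ time units later with probability bounded away from zero. It suffices that no job arrives and that $\Pi$ has $n$ points with $x<1$ in the last time unit. Hence $\liminf_t\Pr(N(t)=0)>0$. The system regenerates when it empties, so it is positive recurrent. The moment bounds pass to its stationary version.

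## Appendix B. Proof of Corollary 1

Let $n=\beta\sqrt R$. Under the hypotheses, both $\sigma$ and $\mathbb EQ_0\le R/\Delta$ are $o(n)$. By the Poisson central limit theorem, with convergence of moments, $L/\sqrt R$ converges in distribution to a variable $Y$ with density
$$\frac{(\delta+y)\,y\,e^{-y^2/2}}{\delta+\kappa},\qquad y>0,$$
and its mean converges too. The product $UY$ has density $f_\delta$ and mean $(\kappa\delta+2)/(2(\delta+\kappa))$. By Theorem 2, $Q/n$ converges to $UY$ in distribution, along with its mean. Little's law gives the formula for $\mathbb E[T_Q]$.

For the distribution of $T_Q$, we use the argument of Haji and Newell (1971). Every arrival joins the queue, and $Q$ moves by unit steps. So the queue left behind by a job entering service has the same law as the queue found by an arrival. Since arrivals are Poisson, this is the law of $Q$.

Under first-come-first-served, the jobs left behind are those that arrived during the wait. Thus $Q\overset d=A(0,T_Q]$, where $A$ is the rate-$R$ Poisson process of arrivals after a tagged job. By the strong law of large numbers,
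$$\sup_{t\ge0}\frac{|A(0,t]-Rt|}{n+Rt}\to0\quad\text{in probability as }n\to\infty .$$
Hence $RT_Q/n=\sqrt R\,T_Q/\beta$ has the same limit in distribution as $Q/n$. ∎
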